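# A Short Proof of the Generalization Bound for Good Edit Similarity Learning with Data-Independent Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** GESL, the edit similarity learning method of Bellet, Habrard and Sebban, has a generalization bound that does not depend on the alphabet size. Its known derivation goes through uniform stability. We give a shorter proof, which compares the learned solution with the solution for the true distribution and then needs only a variance computation and McDiarmid's inequality. We assume i.i.d. strings of bounded length and a matching of examples to landmarks chosen independently of the data. The last assumption is tacit in the original proof, and we show that the bound can fail without it. Our bound implies the original one with its exact constants. It also accounts for the thresholds that GESL learns, which the stability argument treats as fixed.

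**Keywords:** Edit Similarity Learning, Generalization Bounds, Pairwise Learning.

## 1 Introduction

Edit similarities compare two strings through the costs of the operations that turn one into the other. Bellet, Habrard and Sebban [1] learn these costs, together with two thresholds, by a convex program called GESL. The program is trained on pairs made of an example and a *landmark*. Their main result [1, Theorem 4] bounds the true loss of the solution by its training loss plus a term that is independent of the alphabet size.

Two things make such a bound nontrivial: the training pairs overlap, and the solution depends on all of them. The proof in [1] faces both at once, by following how the solution reacts when examples are replaced. This takes five lemmas and a stability theorem, with one step deferred to [3].

In this article, we treat the two difficulties one after the other. A deterministic argument first bounds the estimation error by the sampling errors of some functions that are fixed before the sample is drawn. The learned solution then plays no further role, and the overlap between pairs is handled by counting. For i.i.d. strings of bounded length and any data-independent matching, this gives the bound of [1] with smaller constants.

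Section 2 sets the notations and reviews earlier work. Section 3 proves the bound, then discusses the thresholds and the assumption on the matching. Section 4 concludes. The lemmas are proven in the appendices.

## 2 Notations and Related Work

Examples are strings of length at most $W>0$ over a finite alphabet, labeled in $\{-1,1\}$ and drawn from a distribution $P$. There are thus finitely many possible pairs $p=(z,z')$ of examples. A pair is *positive* if its labels agree and *negative* otherwise.

The matrix $\#_p$ counts the operations of each type in the Levenshtein script of $p$. As in [1], its entries are nonnegative and $\|\#_p\|\le W$. Norms and inner products of matrices are those of Frobenius, and $[u]_+=\max(u,0)$.

### 2.1 Generalization Bounds for Learning from Pairs

The analysis in [1] and in its journal version [2] adapts the stability arguments of Bousquet and Elisseeff [3] and Jin et al. [4].

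Cao et al. [5] point out that the analysis of [4] keeps the threshold fixed. They allow a learned threshold for Mahalanobis distances and bilinear similarities trained on all pairs. Their proof uses a reduction to i.i.d. blocks, symmetrization, the contraction principle, an estimate of a Rademacher average and McDiarmid's inequality.

London et al. [6] study training pairs that form a graph chosen independently of the data. We use their count of the pairs containing a given example. Our variance computation is the classical one for U-statistics [7].

### 2.2 Comparison with the True Minimizer

The idea of comparing an empirical minimizer with the true one, through subgradients taken at the latter, comes from the theory of support vector machines. See Zhang [8], Steinwart and Christmann [9, Chapter 5], and Christmann and Zhou [10] for pairwise losses. Raginsky and Recht [11] advocate in general proving a deterministic inequality before using any probability.

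An unregularized threshold obstructs the usual comparison, since the objective is not strongly convex in it. The closest work on this point is that of Hush et al. [12], who use a partial form of stability for support vector machines with a variable offset. Here the obstruction is removed by a truncation in Lemma 1. Lemma 2 uses the familiar description of the Wasserstein distance on the line by distribution functions.

## 3 A Direct Analysis of GESL

### 3.1 Problem Formulation

Fix $\beta>0$ and $\eta_\gamma\ge0$, and let $B_\gamma=\max(\eta_\gamma,\ln2)$. GESL learns a cost matrix $C$ with nonnegative entries and thresholds $B_1\ge\ln 2$ and $B_2\in[0,\ln2]$ with $B_1-B_2=\eta_\gamma$.

We write $b=B_2$, which ranges over $I=[B_\gamma-\eta_\gamma,\ln2]$. The proof works for any nonempty closed interval $I\subseteq[0,\ln2]$, so it also covers fixed thresholds. Let $\Theta$ be the set of all $(C,b)$ with $C$ entrywise nonnegative and $b\in I$. The loss is

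$$
V(C,b,p)=\psi_p\big(\langle C,\#_p\rangle-b\big),\qquad
\psi_p(u)=\begin{cases}[u]_+&\text{if $p$ is positive,}\\ [\eta_\gamma-u]_+&\text{if $p$ is negative.}\end{cases}
$$

Each $\psi_p$ is convex and 1-Lipschitz.

Let $z_1,\dots,z_N$ be i.i.d. from $P$, the first $N_T$ of them forming the training sample $T$. Each $k\le N_T$ is matched to a set $\Lambda_k\subseteq\{1,\dots,N\}$ of $N_L=\alpha N_T$ landmark indices, where $0<\alpha\le1$.

We call the matching *data-independent* if the sets $\Lambda_k$ are fixed, or are drawn independently of the examples. In the second case we condition on them. The landmarks may be a separate sample or part of $T$, they may vary with $k$, and an example may be its own landmark.

For a scalar or matrix function $h$ of pairs, let

$$
\mu[h]=\mathbf E_{p\sim P\otimes P}\,h(p),\qquad
\mu_T[h]=\frac1{N_TN_L}\sum_{k=1}^{N_T}\sum_{j\in\Lambda_k}h(z_k,z_j),\qquad
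\Delta h=\mu[h]-\mu_T[h].
$$

The true and empirical losses are $L(C,b)=\mu[V(C,b,\cdot)]$ and $L_T(C,b)=\mu_T[V(C,b,\cdot)]$. GESL returns a minimizer $(C_T,b_T)$ of $L_T(C,b)+\beta\|C\|^2$ over $\Theta$. Its estimation error is
$$D_T=L(C_T,b_T)-L_T(C_T,b_T).$$

Theorem 4 of [1] asserts that, with probability at least $1-\delta$,

$$
D_T\le\frac{2\kappa}{N_T}+\left(2\kappa+\frac{2+\alpha}{\alpha}\Big(\frac{2W}{\sqrt{\beta B_\gamma}}+3\Big)B_\gamma\right)\sqrt{\frac{\ln(2/\delta)}{2N_T}},
\qquad \kappa=\frac{2(2+\alpha)W^2}{\alpha\beta}. \tag{1}
$$

### 3.2 Theoretical Guarantees

Lemmas 1 and 2 bound $D_T$ by a quantity $Z$ in which the learned solution does not appear. Lemma 3 controls each term of $Z$, and the bound follows in Theorem 3.

We cite two textbook facts. The first is the first-order optimality condition for a convex program, written for our objective.

**Theorem 1 (Optimality condition [13, Theorems 23.8, 23.9 and 27.4]).** *Let $\nu$ be a distribution on pairs, and let $(C,b)$ minimize $\nu[V(C,b,\cdot)]+\beta\|C\|^2$ over $\Theta$. One can choose for every pair $p$ a subgradient $\sigma_p\in[-1,1]$ of $\psi_p$ at $\langle C,\#_p\rangle-b$ such that, for all $(C',b')\in\Theta$,*

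$$
\nu\Big[\sigma\cdot\big(\langle C'-C,\#\rangle-(b'-b)\big)\Big]+2\beta\langle C,C'-C\rangle\ge0. \tag{2}
$$

Fix a minimizer $(C_*,b_*)$ of the true objective $L(C,b)+\beta\|C\|^2$ over $\Theta$. It exists by continuity and coercivity. From now on, $\sigma$ denotes its subgradients from Theorem 1. Neither $(C_*,b_*)$ nor $\sigma$ depends on the sample.

The next two lemmas, proven in Appendices A.1 and A.2, hold for every sample and every solution of GESL.

**Lemma 1.** $\;2\beta\,\|C_T-C_*\|\le\|\Delta(\sigma\#)\|+W\,|\Delta\sigma|$.

**Lemma 2.** *Let $R=W\sqrt{2B_\gamma/\beta}$ and $e_p=\langle C_*,\#_p\rangle$. Let $f_t$ be the indicator of the positive pairs with $e_p>t$, and $g_t$ that of the negative pairs with $e_p<t$. Then*

$$
D_T\le Z:=\int_0^{R}|\Delta f_t|\,dt+\int_0^{2B_\gamma}|\Delta g_t|\,dt+\frac W\beta\|\Delta(\sigma\#)\|+\frac{W^2}\beta|\Delta\sigma| .
$$

Every term of $Z$ is the sampling error of a fixed bounded function, so one estimate covers them all. Let $w_i$ be the fraction of the $N_TN_L$ index pairs $(k,j)$, $j\in\Lambda_k$, that contain $i$. The following is proven in Appendix A.3.

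**Lemma 3.** *For a fixed matching, $\sum_i w_i^2\le4/N_L$. If $h$ is a fixed function of pairs with values in a Euclidean ball of radius $\rho$, then replacing $z_i$ changes $\|\Delta h\|$ by at most $2\rho w_i$, and $\mathbf E\|\Delta h\|\le\rho\sqrt{6/N_L}$.*

The second cited fact is the concentration inequality also used in [1].

**Theorem 2 (McDiarmid [14]).** *Let $Y$ be a function of independent random variables that changes by at most $c_i$ when the $i$-th variable is replaced. For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$Y\le\mathbf EY+\sqrt{\tfrac12\ln(1/\delta)\textstyle\sum_i c_i^2}.$$

**Theorem 3.** *In the setting of Section 3.1, let the matching be data-independent and let $\delta\in(0,1)$. With probability at least $1-\delta$, every solution of GESL satisfies*

$$
L(C_T,b_T)\le L_T(C_T,b_T)+\frac3{\sqrt\alpha}\left(\frac{4W^2}\beta+W\sqrt{\frac{2B_\gamma}\beta}+2B_\gamma\right)\sqrt{\frac{\ln(2/\delta)}{2N_T}}. \tag{3}
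$$

*In particular, it satisfies (1).*

*Proof.* The functions $f_t$, $g_t$, $\sigma\#$ and $\sigma$ take values in balls of radii $\frac12$, $\frac12$, $W$ and $1$. Weighted as in $Z$, these radii add up to

$$
M=\frac R2+B_\gamma+\frac{2W^2}\beta .
$$

By Lemma 3 applied to each term, $\mathbf EZ\le M\sqrt{6/N_L}$, and replacing $z_i$ changes $Z$ by at most $c_i=2Mw_i$. Moreover $\sum_ic_i^2\le16M^2/N_L$. By Lemma 2 and Theorem 2, with probability at least $1-\delta$,

$$
D_T\le Z\le M\,\frac{\sqrt6+\sqrt{8\ln(1/\delta)}}{\sqrt{N_L}}\le M\sqrt{\frac{18\ln(2/\delta)}{N_L}}.
$$

The last step uses $6\le10\ln2$ and the Cauchy–Schwarz inequality. Since $N_L=\alpha N_T$, this is (3).

The coefficient of the final square root in (1) equals

$$
\frac{2+\alpha}\alpha\left(\frac{4W^2}\beta+2W\sqrt{\frac{B_\gamma}\beta}+3B_\gamma\right).
$$

It exceeds the one in (3), because $2+\alpha-3\sqrt\alpha=(1-\sqrt\alpha)(2-\sqrt\alpha)\ge0$. Hence (3) implies (1). $\square$

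The proof never compares solutions learned from different samples, and it needs no exchange of sample points, symmetrization or contraction. The bound remains independent of the alphabet size. Compared with (1), the term $2\kappa/N_T$ disappears and the dependence on $\alpha$ improves from order $1/\alpha$ to order $1/\sqrt\alpha$.

The rest of this section concerns the scope of the statement and is not needed for its proof.

### 3.3 Discussion on the Thresholds

Lemma 1 of [1] compares two cost matrices under the same thresholds. When the thresholds are learned, uniform stability can fail, as the following example shows.

Take $\eta_\gamma=3$ and $\beta=1/4$. Use a separate landmark sample made of empty strings labeled $+1$. Let a fraction $q$ of $T$ equal $(\mathtt a,+1)$ and the rest equal $(\mathtt{aa},-1)$. Only the cost $c$ of deleting $\mathtt a$ matters, and the objective is

$$
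q\,[c-b]_++(1-q)\,[3+b-2c]_++c^2/4,\qquad c\ge 0,\quad 0\le b\le\ln2 .
$$

Suppose $0<|q-\frac12|\le\frac1{22}$. Removing the positive parts gives a lower bound on the objective. Its unique minimizer has $c=4-6q$, with $b=0$ if $q<\frac12$ and $b=\ln2$ if $q>\frac12$. Both brackets are positive at this point, so it is the unique solution of GESL.

For odd $N_T\ge11$, replacing one example can therefore move $b_T$ by $\ln2$. The loss on a negative pair of empty strings then moves by $\ln2$ as well, however large $N_T$ is. Theorem 3 is unaffected, since it never requires $b_T$ to be close to $b_*$.

### 3.4 Discussion on the Matching Function

The proof of [1, Lemma 3] exchanges a training pair for a fresh pair. This tacitly requires that the matching does not bias the training pairs. The experiments of [1] instead match each example to its nearest neighbors in its class and its farthest neighbors in the other class. For that rule (1) is false in general, so no proof of it can cover all matchings.

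To see this, let $P$ be uniform on $\{\mathtt a,\mathtt c\}\times\{-1,1\}$, and take $\eta_\gamma=1$ and $\beta=1/8$. Match each example to $N_T/8$ neighbors of each kind, so that $\alpha=1/4$.

With probability tending to 1, each of the four labeled strings occurs more than $N_T/8$ times. Positive training pairs then have equal strings, and negative ones have distinct strings. Give cost 1 to the two substitutions between $\mathtt a$ and $\mathtt c$, give cost 0 to all other operations, and set $b=0$. This has zero training loss and objective value $1/4$. Hence $L_T(C_T,b_T)\le1/4$.

A fresh pair, however, is positive with probability $1/2$ independently of its strings. Since $[u]_++[1-u]_+\ge1$, we have $L\ge1/2$ everywhere. Thus $D_T\ge1/4$ with probability tending to 1, while the right-hand side of (1) tends to 0. The same happens if $b$ is fixed at 0.

A guarantee does survive for data-dependent rules if the loss is measured on the kind of pairs that the rule selects. The next statement, proven in Appendix A.4, assumes the count of modified pairs used in [1, Appendix A.2].

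**Proposition 1.** *Let the landmarks be chosen in $T$ by a possibly data-dependent rule such that replacing one example changes at most $2N_T+N_L$ training pairs. Let $\bar L(C,b)=\mathbf E\,L_T(C,b)$ for fixed $(C,b)$, and let $M$ be as in the proof of Theorem 3. For $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\bar L(C_T,b_T)\le L_T(C_T,b_T)+4M\,\frac{2+\alpha}\alpha\sqrt{\frac{\ln(2/\delta)}{2N_T}} .
$$

The error term here is at most twice the last term of (1).

## 4 Conclusion and Future Work

For data-independent matchings, the generalization bound of GESL follows from one comparison with the true minimizer, one variance computation and McDiarmid's inequality. The argument improves the constants and covers the learned thresholds.

For neighbor-based matchings, the bound can fail for the loss on independent pairs. It remains to be understood when a small loss on the selected pairs, as in Proposition 1, is enough to yield an accurate classifier.

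## A Appendices

### A.1 Proof of Lemma 1

Let $H=C_T-C_*$, and let $\sigma^T$ be the subgradients that Theorem 1 gives for $\mu_T$ at $(C_T,b_T)$. We truncate the change of threshold: let $d$ be the point of $[-W\|H\|,W\|H\|]$ nearest to $b_T-b_*$, and put $v_p=\langle H,\#_p\rangle-d$.

Since $d$ lies between $0$ and $b_T-b_*$, both $(C_T,b_*+d)$ and $(C_*,b_T-d)$ belong to $\Theta$. Use the first as $(C',b')$ in (2) for $\mu$, use the second in (2) for $\mu_T$, and add. This gives

$$
2\beta\|H\|^2\le\mu[\sigma v]-\mu_T[\sigma^Tv].
$$

From $(C_*,b_*)$ to $(C_T,b_T)$, the argument of $\psi_p$ changes by $u_p=\langle H,\#_p\rangle-(b_T-b_*)$. If no truncation occurred, then $u_p=v_p$. Otherwise, as $|\langle H,\#_p\rangle|\le W\|H\|$, we have $u_p<v_p\le0$ or $u_p>v_p\ge0$.

Subgradients of a convex function are nondecreasing, so $(\sigma^T_p-\sigma_p)v_p\ge0$ in every case. Therefore

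$$
2\beta\|H\|^2\le\Delta(\sigma v)=\langle H,\Delta(\sigma\#)\rangle-d\,\Delta\sigma\le\|H\|\big(\|\Delta(\sigma\#)\|+W|\Delta\sigma|\big).
$$

The lemma follows on dividing by $\|H\|$, the case $H=0$ being trivial. $\square$

### A.2 Proof of Lemma 2

Every $b\in I$ satisfies $b\ge0$ and $b+\eta_\gamma\le2B_\gamma$. So the true objective is at most $2B_\gamma$ at $C=0$, which gives $\beta\|C_*\|^2\le2B_\gamma$ and $0\le e_p\le R$.

Writing each hinge as the length of an interval, we get

$$
V(C_*,b_T,p)=\int_{b_T}^\infty f_t(p)\,dt+\int_0^{b_T+\eta_\gamma}g_t(p)\,dt .
$$

Since $f_t=0$ for $t\ge R$, the two integrals in $Z$ together bound $\Delta V(C_*,b_T,\cdot)$. Since $V$ is $W$-Lipschitz in $C$,

$$
D_T=\Delta V(C_T,b_T,\cdot)\le\Delta V(C_*,b_T,\cdot)+2W\|C_T-C_*\|.
$$

Lemma 1 bounds the last term by the remaining two terms of $Z$. $\square$

### A.3 Proof of Lemma 3

An index comes first in at most $N_L$ pairs and second in at most $N_T$ pairs. Hence $w_i\le(N_L+N_T)/(N_TN_L)\le2/N_L$. As $\sum_iw_i\le2$, we get $\sum_iw_i^2\le4/N_L$.

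Adding a constant to $h$ does not change $\Delta h$, so after translating and scaling we may assume $\|h\|\le\rho=1$. Replacing $z_i$ changes a fraction at most $w_i$ of the terms of $\mu_T[h]$, each by at most 2. This proves the claim on replacements.

The variance $\mathbf E\|\Delta h-\mathbf E\Delta h\|^2$ is the average, over all ordered choices of two terms of $\mu_T[h]$, of their covariance (the expected inner product after centering). This covariance is 0 if the two terms share no index, and at most 1 otherwise. The fraction of choices that share an index is at most $\sum_iw_i^2\le4/N_L$.

A term with $j\ne k$ has mean $\mu[h]$, and at most a fraction $1/N_L$ of the terms have $j=k$. So $\|\mathbf E\Delta h\|\le2/N_L$. For $N_L\ge2$, this yields

$$
\big(\mathbf E\|\Delta h\|\big)^2\le\mathbf E\|\Delta h\|^2\le\frac4{N_L}+\frac4{N_L^2}\le\frac6{N_L}.
$$

For $N_L=1$, simply use $\|\Delta h\|\le2\le\sqrt6$. $\square$

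### A.4 Proof of Proposition 1

Lemmas 1 and 2 hold for any fixed distribution $\mu$ on pairs. Take $\mu=\mathbf E\mu_T$, so that $L$ becomes $\bar L$ and $\mathbf E\Delta h=0$ for every fixed $h$. Let $w=(2+\alpha)/(\alpha N_T)$. If $h$ has values in a ball of radius $\rho$, replacing one example moves $\Delta h$ by at most $2\rho w$.

The Efron–Stein inequality [15, Theorem 3.1] states that $\operatorname{Var}Y\le\frac12\sum_i\mathbf E(Y-Y^{(i)})^2$. Here $Y$ is a square-integrable function of independent variables, and $Y^{(i)}$ is obtained by resampling the $i$-th one. Summed over coordinates, it gives $\mathbf E\|\Delta h\|^2\le2N_T\rho^2w^2$.

Hence $\mathbf EZ\le Mw\sqrt{2N_T}$. By Theorem 2 with $c_i=2Mw$, with probability at least $1-\delta$,

$$
Z\le Mw\sqrt{2N_T}\,\Big(1+\sqrt{\ln(1/\delta)}\Big)\le2Mw\sqrt{2N_T\ln(2/\delta)}.
$$

The last step uses $1\le3\ln2$ and the Cauchy–Schwarz inequality. Substituting $w$ gives the claim. $\square$
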